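# A Short Proof of the Large Sample Theory for Local Marginal Likelihood Estimation with Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Wu (2004) state the asymptotic bias, variance and distribution of a local marginal likelihood estimator of the population mean curve in a nonparametric mixed-effects model. We derive this theory from one lemma, which replaces the inverse working covariance by a diagonal matrix. The setting is theirs: a fixed interior time point, iid design times, known variance components, and numbers of measurements per subject that either (i) all diverge or (ii) stay bounded. The same proof covers every polynomial degree. The original statements are false in the generality claimed, so we prove corrected ones and give counterexamples. The variance needs an extra factor in each scenario. The local constant bias expansion needs a differentiable error variance and involves its derivative. The stated remainder rates need extra smoothness, and centering the normal limit at the true curve needs undersmoothing.

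**Key Words:** Asymptotic Normality; Equivalent Kernel; Local Likelihood; Longitudinal Data; Nonparametric Mixed-Effects Model.

## 1 Introduction

In a longitudinal study, measurements on one subject are correlated, while different subjects can be treated as independent. A flexible description of such data is the nonparametric mixed-effects model

$$y_{ij}=\eta(t_{ij})+v_i(t_{ij})+\varepsilon_{ij},\qquad i=1,\dots,m,\quad j=1,\dots,n_i. \tag{1.1}$$

Here $\eta$ is the population mean curve and $v_i$ is a centered process with covariance function $\gamma$. Given the design, the errors $\varepsilon_{ij}$ are centered, uncorrelated and independent of $v_i$, with variances $\sigma^2(t_{ij})$. Subjects are independent, and the $v_i$ are independent of the design.

Several kernel estimators of $\eta$ have been analyzed. For bounded $n_i$, Lin and Carroll (2000) showed that the kernel GEE estimator generally does best when the correlation is ignored. Ruckstuhl, Welsh and Carroll (2000) found a similar effect in a variance component model. Zhang and Wang (2016) treated local linear smoothers with diagonal weights for general $n_i$. Wu and Zhang (2002) fitted a linear mixed-effects model locally. Park and Wu (2004), henceforth PW, introduced the local marginal likelihood estimator studied here, and their Theorems 4.1–4.5 form its large sample theory.

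The only proof of these theorems known to us is the sketch in PW. It expands the inverse covariance on both sides of a sandwich variance and evaluates the resulting single and double kernel sums. This is done for local constant fits. The matrix calculations for local linear fits are omitted, and higher degrees are described as intractable.

In this article the sandwich is never expanded. We bound the non-diagonal part of the inverse covariance once, and then read the bias, variance and limit law from the weights of the estimator. No separate calculation is needed for local linear or higher order fits.

The theorems of PW cannot be proved exactly as printed, because they have counterexamples. We prove corrected statements and show when they reduce to the printed ones. Two of their bandwidth formulas are not recovered, for a reason given in Section 3.

Several ingredients are borrowed. Arguing from polynomial-reproducing weights is standard (Tsybakov, 2009, Section 1.6), and Berger, Hermann and Holzmann (2023) do so for functional data. Equivalent kernels are treated by Fan and Gijbels (1996), and PW also use the Woodbury identity. The role of the diagonal of the inverse covariance for bounded $n_i$ goes back to Lin and Carroll (2000). The factor for unequal $n_i$ appears, for diagonal weights, in Zhang and Wang (2016). Our contribution is the short reduction for the PW estimator in both scenarios, with remainder rates, and the resulting corrections.

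Section 2 writes the estimator as a weighted sum. Section 3 states the theorems, Section 4 gives the counterexamples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Method of Estimation: The Weights

### 2.1 Local Marginal Likelihood Estimator

Fix a time $t$, a degree $p\ge0$, a kernel $K$ and a bandwidth $h$. Put $z(u)=(1,u,\dots,u^p)^T$, $e=z(0)$ and $u_{ij}=(t_{ij}-t)/h$. Let $X_i$ and $Z_i$ have rows $X_{ij}^T=z(t_{ij}-t)^T$ and $z(u_{ij})^T$. Define

$$R_i=\operatorname{diag}\{\sigma^2(t_{ij})\},\quad V_i=X_iDX_i^T+R_i,\quad K_i=\operatorname{diag}\{K(u_{ij})\},\quad W_i=K_i^{1/2}V_i^{-1}K_i^{1/2}.$$

As in the theory of PW, $D$ and $\sigma^2$ are given. Rescaling the columns of $X_i$ does not change the fitted intercept, so their estimator (2.11) is

$$\hat\eta_M(t)=\sum_{i,j}w_{ij}y_{ij},\qquad w_i=(w_{ij})_j=W_iZ_iS^{-1}e,\qquad S=\sum_iZ_i^TW_iZ_i. \tag{2.1}$$

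We will see that $S$ is invertible with probability tending to one. The estimator may be defined arbitrarily otherwise. Since $\sum_iw_i^TZ_i=e^T$,

$$\sum_{i,j}w_{ij}=1,\qquad \sum_{i,j}w_{ij}u_{ij}^k=0\quad(1\le k\le p). \tag{2.2}$$

### 2.2 The Inverse Covariance

Let $G_i=D^{-1}+X_i^TR_i^{-1}X_i$ and $G_{ij}=G_i-X_{ij}X_{ij}^T/\sigma^2(t_{ij})$. The Woodbury and Sherman–Morrison identities give

$$V_i^{-1}=R_i^{-1}-R_i^{-1}X_iG_i^{-1}X_i^TR_i^{-1}, \tag{2.3}$$

$$(V_i^{-1})_{jj}=\{\sigma^2(t_{ij})+X_{ij}^TG_{ij}^{-1}X_{ij}\}^{-1}. \tag{2.4}$$

The matrix $G_{ij}$ does not involve $t_{ij}$, and $0\le G_{ij}^{-1}\le D$.

## 3 Large Sample Theory

Bias, variance and mean squared error (MSE) are conditional on the set $\mathcal T$ of design times. The $n_i\geq1$ are nonrandom and may depend on $m$. Write $N=\sum_in_i$ and $\tilde n=m/\sum_in_i^{-1}$. Our assumptions are these.

**a.** The $t_{ij}$ are iid with density $f$.

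**b.** $f(t)>0$, and $f$ is twice continuously differentiable near $t$.

**c.** $\eta$ is twice continuously differentiable near $t$.

**d.** $\gamma$ is twice continuously differentiable near $(t,t)$.

**e.** $\sigma^2$ is positive, and is continuous at $t$.

**f.** $K$ is a bounded symmetric density supported in $[-1,1]$.

**g.** $m\to\infty$, $h\to0$, and one of the following holds.

- *Case I:* $h\min_in_i\to\infty$ and $\gamma(t,t)>0$. Put $\Delta=(\tilde nh)^{-1/2}$.
- *Case II:* $\max_in_i$ is bounded and $Nh\to\infty$. Put $\Delta=(Nh)^{-1/2}$.

If $p=0$, then also $\Delta=o(h)$.

**h.** $D$ is a fixed positive definite matrix.

These are the assumptions of PW with the implicit positivity conditions written out. We drop their upper bounds on $h$ and do not require $D$ to be diagonal. The bias expansion for $p=0$ needs one more condition, which Example 3 shows cannot be omitted.

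**e′.** If $p=0$, then $\sigma^2$ has a derivative $\dot\sigma^2$ at $t$.

**Constants.** Let $S_K=\int zz^TK$, and let $K^*(u)=e^TS_K^{-1}z(u)K(u)$ be the equivalent kernel. Put $\mu=\int u^2K^*$ and $\nu=\int (K^*)^2$. For $p\le1$ we have $K^*=K$, and for $p\ge2$ we have $\mu=0$. Set

$$\omega_{ij}=\begin{cases}1/\sigma^2(t_{ij})&\text{in Case I},\\ (V_i^{-1})_{jj}&\text{in Case II},\end{cases}\qquad \pi_i=\frac{n_i}N,\qquad q_k(s)=\sum_i\pi_iE[\omega_{i1}^k\mid t_{i1}=s].$$

The function $g=fq_1$ acts as the design density. The two variance factors are

$$\theta=m\sum_i\pi_i^2\ge1,\qquad \kappa=\frac{q_2(t)}{q_1(t)^2}\ge1.$$

The bias constant is $b=\mu\eta''(t)$ for $p\ge1$. For $p=0$ it is

$$b=\mu\Big\{\eta''(t)+2\eta'(t)\frac{g'(t)}{g(t)}\Big\},\qquad \frac{g'(t)}{g(t)}=\frac{f'(t)}{f(t)}-\dot\sigma^2\,\frac{q_2(t)}{q_1(t)}.$$

**Remainders.** With suprema over $|s-t|\le h$, let

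$$\rho=h+\sup|\sigma^2(s)-\sigma^2(t)|,$$

$$\rho_*=\rho+\sup|\eta''(s)-\eta''(t)|+\mathbb 1_{\{p=0\}}\,h^{-1}\sup|\sigma^2(s)-\sigma^2(t)-\dot\sigma^2(s-t)|.$$

Put $r=\rho_*+\Delta$ if $p\ge1$, and $r=\rho_*+\Delta/h$ if $p=0$. Then $\rho\to0$, and under **e′** also $r\to0$.

**Theorem 3.1** (*Case I*). *Assume* **a–h**, *and let* $\zeta=\Delta^2+h\rho+(h+\Delta)\sqrt{1-1/\theta}$.

*(i) The variance is*

$$\operatorname{Var}[\hat\eta_M(t)]=\frac{\theta\,\gamma(t,t)}m\,[1+O_p(\zeta)]. \tag{3.1}$$

*(ii) If* **e′** *also holds, then*

$$\operatorname{bias}[\hat\eta_M(t)]=\tfrac12h^2b+O_p(h^2r), \tag{3.2}$$

$$\operatorname{MSE}[\hat\eta_M(t)]=\frac{\theta\,\gamma(t,t)}m+\frac{h^4b^2}4+O_p\Big(\frac{\theta\zeta}m+h^4r\Big).$$

**Theorem 3.2** (*Case II*). *Assume* **a–h**, *and let* $\tau^2(s)=\gamma(s,s)+\sigma^2(s)$.

*(i) The variance is*

$$\operatorname{Var}[\hat\eta_M(t)]=\frac{\kappa\,\tau^2(t)\,\nu}{Nhf(t)}\,[1+O_p(\rho+\Delta)]. \tag{3.3}$$

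*(ii) If* **e′** *also holds, then (3.2) holds and*

$$\operatorname{MSE}[\hat\eta_M(t)]=\frac{\kappa\,\tau^2(t)\,\nu}{Nhf(t)}+\frac{h^4b^2}4+O_p\Big(\frac{\rho+\Delta}{Nh}+h^4r\Big).$$

*If $b\ne0$, the sum of the two leading terms is smallest at* $h_{opt}=\{\kappa\tau^2(t)\nu/(Nf(t)b^2)\}^{1/5}$.

**Theorem 3.3.** *Assume* **a–h**, *and suppose that $E[\,|y_{ij}-\eta(t_{ij})|^3\mid\mathcal T]$ is uniformly bounded. In Case I, suppose also that $\max_in_i^2/\sum_in_i^2\to0$. Let $s_m^2$ be the leading term of (3.1) or (3.3). Then*

$$s_m^{-1}\{\hat\eta_M(t)-\eta(t)-\operatorname{bias}[\hat\eta_M(t)]\}\to N(0,1)\quad\text{in distribution}.$$

*Under* **e′**, *the bias may be replaced by $h^2b/2$ if $h^2=O(s_m)$, and by zero if $h^2=o(s_m)$.*

We now compare these results with those of PW, for $p\le1$. Their leading constants are ours with $\theta=1$, $\kappa=1$ and, for $p=0$, $\eta'(t)\dot\sigma^2=0$. Their constants are therefore correct exactly when the relevant one of these relations holds in the limit.

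Their remainder rates are recovered as follows. Their upper bounds on $h$ give $h^2=o(\Delta)$ for $p=0$ and $h=o(\Delta)$ for $p=1$. Suppose $\rho_*=O(h)$, as happens when $\eta''$ and $(\sigma^2)'$ are Lipschitz near $t$.

- In (3.2), $r=O(\Delta/h)$ for $p=0$ and $r=O(\Delta)$ for $p=1$.
- In (3.3), the relative error is $O_p(h)$ for $p=0$ and $O_p(\Delta)$ for $p=1$.
- If $\theta-1=O(\Delta)$, then (3.1) becomes $m^{-1}\gamma(t,t)[1+O_p(\Delta)]$.

These are the rates in their Theorems 4.1–4.4. Their MSE remainders follow by adding the variance to the squared bias.

Theorem 3.3 weakens their boundedness condition to a third moment bound. Under **e′** it gives their Theorem 4.5(b) when $\kappa\to1$, and their Theorem 4.5(a) when $\theta\to1$ and $mh^4\to0$. Here $\theta\to1$ implies our condition on $\max_in_i$, because $\max_i\pi_i\le 1/m+\sqrt{(\theta-1)/m}$.

The two Case I formulas for $h_{opt}$ in PW are not recovered. They come from treating the remainder $O_p(\Delta/m)$ as a fixed multiple of $\Delta/m$. For equal $n_i$ and $\rho=O(h)$, under their bandwidth conditions, (3.1) shows that this remainder is $o_p(\Delta/m)$. The multiple is then zero, and the formulas give no bandwidth.

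## 4 Examples

Let $t=0$, and let the design be uniform on $[-1,1]$. Take $v_i(s)=\alpha_{i0}$ if $p=0$, and $v_i(s)=\alpha_{i0}+\alpha_{i1}s$ if $p=1$. Let the $\alpha$'s and the $\varepsilon_{ij}/\sigma(t_{ij})$ be independent symmetric signs, so that $D=I$ is correctly specified. Unless stated otherwise, $\sigma^2\equiv1$, $\eta\equiv0$, and $h$ is any bandwidth allowed by PW. All their assumptions then hold.

**Example 1** (*Case I variance*). Give half the subjects $n$ measurements and the others $3n$. Then $\theta=5/4$, which contradicts the variance in their Theorems 4.1, 4.2 and 4.5(a).

**Example 2** (*Case II variance*). For $p=0$, give half the subjects one measurement and the others two. The corresponding values of $\omega_{ij}$ are $1/2$ and $2/3$. Hence $q_1=11/18$, $q_2=41/108$ and $\kappa=123/121$.

For $p=1$, let every $n_i=2$. Given $t_{i1}=0$, we have $\omega_{i1}=(2+t_{i2}^2)/(3+2t_{i2}^2)$. This is not constant, so $\kappa>1$. These designs contradict their Theorems 4.3, 4.4 and 4.5(b).

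**Example 3** (*Local constant bias*). Let $p=0$, $\eta(s)=s$ and $\sigma^2(s)=e^s$. The bias constant of PW is zero, whereas $b=-2\mu q_2(0)/q_1(0)$.

If instead $\sigma^2(s)=2+\operatorname{sgn}(s)|s|^{1/2}$, Lemma A.1 shows that the Case I bias is asymptotic to $-\frac12h^{3/2}\int|u|^{3/2}K$. Thus (3.2) fails without **e′**.

**Example 4** (*Centering and rates*). Let $p=1$, $h=1/k$, $n_i=k^2$ and $m=k^6$, with $k\to\infty$. For $\eta(s)=s^2$, the bias multiplied by $\sqrt m$ is asymptotic to $\mu k$. Their Theorem 4.5(a) therefore fails even for equal $n_i$.

For $\eta(s)=s^2+|s|^{9/4}$, equation (A.6) gives the bias $\mu h^2+h^{9/4}\int|u|^{9/4}K+O_p(h^{5/2})$. The relative error has order $h^{1/4}$, while their Theorem 4.2 asserts $O_p(h^{1/2})$.

## 5 Concluding Remarks

To first order, the moments of the PW weights are those of an ordinary local polynomial smoother with observation weights $\omega_{ij}$. The reason differs between the scenarios. When $n_i$ is large, the second term of (2.3) is small on the smoothing window. When $n_i$ is bounded, a subject rarely has two times in that window.

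This also explains the corrections. The factor $\theta$ arises because subjects are weighted in proportion to $n_i$, and $\kappa$ measures the variability of the $\omega_{ij}$. Like the theory of PW, our results do not cover estimated variance components or data-driven bandwidths.

## Appendix

Throughout, $h$ is small, and $c,C$ are positive constants free of $i$, $m$ and $h$. We write $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|$ for the Euclidean, $\ell^1$ and operator norms. Note that $\tilde n\le N/m$.

Let $M_i$ count the times of subject $i$ in the window $[t-h,t+h]$. It is binomial with success probability $O(h)$, so

$$EM_i^k\le C\{n_ih+(n_ih)^k\}\quad\text{for each fixed integer }k\geq1. \tag{A.1}$$

The matrix $W_i$ vanishes outside the rows and columns of these $M_i$ times. Since $V_i\ge R_i$, we have $0\le W_i\le K_i^{1/2}R_i^{-1}K_i^{1/2}$, and so $\|W_i\|\le C$. Hence

$$|w_i|^2\le C\|S^{-1}\|^2M_i,\qquad |w_i|_1\le C\|S^{-1}\|M_i. \tag{A.2}$$

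By (2.4), the functions $q_1,q_2,g$ are bounded away from $0$ and $\infty$ on the window and vary there by $O(\rho)$, uniformly in $m$.

For a bounded measurable $\phi$ on $[-1,1]$, extended by zero, define

$$T_i(\phi)=Z_i^TW_i\,(\phi(u_{ij}))_j,\qquad T=\sum_iT_i,\qquad \bar T(\phi)=\int z(u)\phi(u)K(u)g(t+hu)\,du.$$

**Lemma A.1.** *Under* **a–h**,

$$T(\phi)/(Nh)=\bar T(\phi)+O_p(h+\Delta). \tag{A.3}$$

*In Case I, moreover,*

$$E|T_i(\phi)-n_ih\bar T(\phi)|^2\le C(n_ih+n_i^2h^4). \tag{A.4}$$

*If $p=0$, $\phi(u)=u$ and* **e′** *holds, the remainder in (A.3) is $O_p(h^2+\Delta)$.*

**Proof.** Replacing $V_i^{-1}$ by $\operatorname{diag}(\omega_{ij})$ turns $T_i$ into

$$T_i^0=\sum_jz(u_{ij})\phi(u_{ij})K(u_{ij})\omega_{ij}.$$

By the definition of $g$, we have $\sum_iET_i^0=Nh\bar T$.

*Case I.* Here $T_i^0$ is a sum of $n_i$ iid terms, with mean $n_ih\bar T$ and variance $O(n_ih)$. By (2.3),

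$$|T_i-T_i^0|\le CM_i^2\|G_i^{-1}\|.$$

Fix $p+1$ disjoint compact intervals of positive probability near $t$, on which $\sigma^2$ is bounded. Let $B_0,\dots,B_p$ count the times of subject $i$ in them. Any choice of one point from each interval gives a Vandermonde matrix, whose least singular value is bounded below by compactness. Grouping the times into $\min_aB_a$ such choices gives $G_i\ge c(1+\min_aB_a)I$.

For $B$ binomial with parameters $(n,\lambda)$, direct summation gives

$$E(1+B)^{-4}\le24\,E\frac1{(B+1)(B+2)(B+3)(B+4)}\le\frac{24}{(n\lambda)^4}.$$

Thus $E\|G_i^{-1}\|^4\le Cn_i^{-4}$. By (A.1) and Cauchy–Schwarz, $E|T_i-T_i^0|^2\le Cn_i^2h^4$, which proves (A.4). Summing square roots gives (A.3), because $\sum_i\sqrt{n_ih}\le\sqrt{mNh}\le Nh\Delta$.

*Case II.* Let $F_i,F_i^0$ be uniformly bounded functions of the times of subject $i$ that vanish when $M_i=0$ and agree when $M_i=1$. We have $P(M_i\ge2)=O(h^2)$ and $P(M_i\ge1)=O(h)$. Independence and Chebyshev's inequality therefore give

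$$\sum_iF_i=\sum_iEF_i+O_p(\sqrt{Nh}),\qquad EF_i=EF_i^0+O(h^2). \tag{A.5}$$

Taking $F_i=T_i$ and $F_i^0=T_i^0$ proves (A.3).

*The last assertion.* Now $G_i$ is a scalar, $\sigma^2$ varies by $O(h)$ on the window, and $uK^{1/2}(u)$ is odd.

In Case I, (2.3) gives $|T_i-T_i^0|\le CM_iG_i^{-1}|Y_i|$, where $Y_i=\sum_lu_{il}K^{1/2}(u_{il})/\sigma^2(t_{il})$. Oddness gives $EY_i=O(n_ih^2)$, and $\operatorname{Var}Y_i=O(n_ih)$. The moment bounds above give $E(M_iG_i^{-1})^2\le Ch^2$. Hence

$$E|T_i-n_ih\bar T|\le C(n_ih^3+\sqrt{n_ih}),$$

and we sum over $i$ as before.

In Case II, (2.3) gives

$$T_i-T_i^0=-\sum_{j\ne l}\frac{K^{1/2}(u_{ij})}{\sigma^2(t_{ij})}\cdot\frac{u_{il}K^{1/2}(u_{il})}{1+\sigma^2(t_{il})G_{il}}.$$

The function $s\mapsto f(s)/\{1+\sigma^2(s)G_{il}\}$ varies by $O(h)$ on the window, uniformly in $G_{il}>0$. By oddness, integrating out $t_{il}$ gives a factor $O(h^2)$. Integrating out $t_{ij}$ gives a further $O(h)$. So $ET_i=ET_i^0+O(h^3)$, and the first part of (A.5) finishes the proof. ∎

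The columns of $S$ are $T(1),\dots,T(u^p)$. The lemma thus gives $S/(Nh)=g(t)S_K+O_p(\rho+\Delta)$, where $S_K$ is positive definite. Consequently

$$\|S^{-1}\|=O_p\Big(\frac1{Nh}\Big),\qquad L(\phi):=\sum_{i,j}w_{ij}\phi(u_{ij})=e^TS^{-1}T(\phi)=\int\phi K^*+O_p(\rho+\Delta). \tag{A.6}$$

**Proof of Theorems 3.1 and 3.2.**

*Bias.* By (A.1), (A.2) and (A.6), $\sum_i|w_i|_1=O_p(1)$. Taylor's formula and $L(1)=1$ give

$$\operatorname{bias}[\hat\eta_M(t)]=h\eta'(t)L(u)+\tfrac12h^2\eta''(t)L(u^2)+O_p(h^2\rho_*).$$

By (A.6), $L(u^2)=\mu+O_p(\rho+\Delta)$. If $p\ge1$, then $L(u)=0$ by (2.2), and (3.2) follows.

If $p=0$, then $q_1(s)$ is an average of terms $\{\sigma^2(s)+H\}^{-1}$ with $0\le H\le D$, and the law of $H$ is free of $s$. So $q_1'(t)=-\dot\sigma^2q_2(t)$, and $g(t+hu)=g(t)+hug'(t)+O(h\rho_*)$ for $|u|\le1$. The last assertion of the lemma gives

$$L(u)=\frac{T(u)}{T(1)}=h\mu\frac{g'(t)}{g(t)}+O_p(h\rho_*+\Delta),$$

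and (3.2) follows again.

*Variance in Case I.* Let $\pi=(\pi_i)_i$, so that $|\pi|^2=\theta/m$ and $(Nh)^{-1}\le\Delta^2|\pi|^2$. Put $\delta=h+\Delta$. Let $A(\phi)\in\mathbb R^m$ have entries $A_i(\phi)=\sum_jw_{ij}\phi(u_{ij})$. With $E_i=T_i(\phi)-n_ih\bar T(\phi)$,

$$A_i(\phi)-\pi_iL(\phi)=e^TS^{-1}\Big(E_i-\pi_i\sum_lE_l\Big).$$

By (A.4), $(\sum_i|E_i|^2)^{1/2}=O_p(Nh\delta|\pi|)$. By (A.3), $|\sum_lE_l|=O_p(Nh\delta)$. Therefore

$$|A(\phi)-L(\phi)\pi|=O_p(\delta|\pi|). \tag{A.7}$$

For $|u|,|u'|\le1$, assumption **d** gives $\gamma(t+hu,t+hu')=\gamma(t,t)+h\gamma_1(u+u')+O(h^2)$ for a constant $\gamma_1$. Writing $a=A(1)$, we obtain

$$\operatorname{Var}[\hat\eta_M(t)]=\gamma(t,t)|a|^2+2h\gamma_1\,a^TA(u)+O\Big(h^2\sum_i|w_i|_1^2+\sum_i|w_i|^2\Big).$$

The last term is $O_p(\delta^2|\pi|^2)$ by (A.1) and (A.2). Since $\int uK^*=0$, (A.6) and (A.7) show that the middle term is $O_p\{h(\rho+\Delta)|\pi|^2\}$.

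For the first term, both $a$ and $\pi$ have entries summing to one, so

$$|a|^2-|\pi|^2=2(\pi-m^{-1}\mathbf 1)^T(a-\pi)+|a-\pi|^2.$$

Here $|\pi-m^{-1}\mathbf 1|=|\pi|\sqrt{1-1/\theta}$, and $|a-\pi|=O_p(\delta|\pi|)$ by (A.7). Adding the three terms proves (3.1).

*Variance in Case II.* Let $\Sigma_i$ be the conditional covariance matrix of $(y_{ij})_j$, and put $F_i=Z_i^TW_i\Sigma_iW_iZ_i$. The variance equals $e^TS^{-1}(\sum_iF_i)S^{-1}e$. Apply (A.5) with

$$F_i^0=\sum_jz(u_{ij})z(u_{ij})^TK^2(u_{ij})\,\omega_{ij}^2\,\tau^2(t_{ij}).$$

This gives

$$\frac1{Nh}\sum_iF_i=f(t)q_2(t)\tau^2(t)\int zz^TK^2+O_p(\rho+\Delta).$$

Combining this with $S/(Nh)=f(t)q_1(t)S_K+O_p(\rho+\Delta)$ proves (3.3).

In both cases the MSE is the variance plus the squared bias. Differentiating the two leading terms in Case II gives $h_{opt}$. ∎

**Proof of Theorem 3.3.** We use the Berry–Esseen inequality (Feller, 1971, Section XVI.5). For independent centered $\xi_i$ with total variance $s^2>0$, it states that

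$$\sup_x\Big|P\Big(\sum_i\xi_i\le sx\Big)-\Phi(x)\Big|\le Cs^{-3}\sum_iE|\xi_i|^3.$$

Apply it given $\mathcal T$ to $\xi_i=\sum_jw_{ij}\{y_{ij}-\eta(t_{ij})\}$. Part (i) of Theorem 3.1 or 3.2 gives $s/s_m\to1$ in probability. Minkowski's inequality, (A.1) and (A.2) give

$$\sum_iE[\,|\xi_i|^3\mid\mathcal T]\le C\sum_i|w_i|_1^3=\begin{cases}O_p(\sum_i\pi_i^3)&\text{in Case I},\\ O_p\{(Nh)^{-2}\}&\text{in Case II}.\end{cases}$$

The Berry–Esseen bound is thus $O_p(\max_i\pi_i/|\pi|)$ in Case I and $O_p(\Delta)$ in Case II. Both tend to zero. Bounded convergence removes the conditioning, and Slutsky's theorem replaces $s$ by $s_m$. The statements about centering follow from (3.2), since $b$ is bounded and $r\to0$. ∎

## References

Berger, M., Hermann, P., and Holzmann, H. (2023), "From Dense to Sparse Design: Optimal Rates Under the Supremum Norm for Estimating the Mean Function in Functional Data Analysis," arXiv:2306.04550.

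Fan, J., and Gijbels, I. (1996), *Local Polynomial Modelling and Its Applications*, London: Chapman and Hall.

Feller, W. (1971), *An Introduction to Probability Theory and Its Applications*, Vol. II (2nd ed.), New York: Wiley.

Lin, X., and Carroll, R.J. (2000), "Nonparametric Function Estimation for Clustered Data When the Predictor Is Measured Without/With Error," *Journal of the American Statistical Association*, 95, 520–534.

Park, J.-G., and Wu, H. (2004), "Backfitting and Local Likelihood Methods for Nonparametric Mixed-Effects Models With Longitudinal Data," manuscript dated January 2004. All our comparisons refer to this version.

Ruckstuhl, A.F., Welsh, A.H., and Carroll, R.J. (2000), "Nonparametric Function Estimation of the Relationship Between Two Repeatedly Measured Variables," *Statistica Sinica*, 10, 51–71.

Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

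Wu, H., and Zhang, J.T. (2002), "Local Polynomial Mixed-Effects Models for Longitudinal Data," *Journal of the American Statistical Association*, 97, 883–897.

Zhang, X., and Wang, J.-L. (2016), "From Sparse to Dense Functional Data and Beyond," *The Annals of Statistics*, 44, 2281–2321.
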